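# REGULARITY BEYOND $H^2$ FOR THE VARIATIONAL INEQUALITIES OF ELASTOPLASTIC HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the elliptic variational inequality of static or time-incremental elastoplasticity with constant moduli and positive definite linear hardening. For sufficiently regular data, we show that the displacement belongs to $H^{2+\delta}$ for some $\delta>0$ whenever the components of the return map are differences of convex Lipschitz functions. This covers all polyhedral yield sets and, for isotropic materials, the criteria of von Mises, Tresca, Drucker–Prager and Mohr–Coulomb. The result holds in the interior, and up to smooth boundaries whose components are clamped or free. For von Mises plasticity, any exponent below the optimal value $5/2$ is reached if the kinematic hardening is strong enough. In torsion and antiplane shear without initial plastic strain, we reach these exponents in the interior for every amount of hardening. Examples show that a general convex yield set gives no gain, and that $\delta$ must in general depend on the hardening.

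*Key words and phrases.* Variational inequalities, elastoplasticity, Besov regularity, delta-convex maps, wavelets.

## 1. Introduction

Each implicit time step for an elastoplastic body with hardening leads to an elliptic variational inequality (EVI), see [10]. Rometsch and Urban [17] name this problem as a motivation for their adaptive wavelet solver, and the earlier scheme [14] was designed for it. Higher order finite elements are also in use, see [3]. What such methods can achieve depends on the smoothness of the solution. In [17, Section 6.1] it is argued that an inequality has at least the Besov regularity of the corresponding equation. That argument regards the solution as that of an equation with a new right-hand side, and so leaves the smoothness of this right-hand side to be determined.

For elastoplastic hardening, the classical result is that the displacement $u$ lies in $H^2$. We refer to [9] for the interior theory and to [15] for regularity up to the boundary. The time-continuous problem is studied in [8, 12]. The exponent 2 is where the standard method stops: the differentiated system has coefficients that jump across the unknown elastic–plastic interface. To our knowledge, no higher differentiability across this interface has been proved for the von Mises system. Since $H^2$ yields only first order convergence, the available theory does not show that higher order methods converge faster.

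In this paper, we go beyond $H^2$. The moduli are constant and the hardening is linear and positive definite. For sufficiently regular data we obtain the following.

* If the return map is delta-convex in the sense of Definition 2.1, then $u\in H^{2+\delta}$. This holds in any dimension, in the interior and up to smooth clamped or free boundary components. It applies to the usual yield criteria, and no assumption on the plastic zone is made. In fact we prove it for all strongly monotone systems with a delta-convex law (Theorem 4.1).
* For isotropic von Mises plasticity with kinematic hardening, $\delta$ tends to the optimal value $1/2$ as the hardening modulus grows (Corollary 4.2).
* In von Mises torsion and antiplane shear without initial plastic strain, the solution is in $W^{s,q}_{\rm loc}$ for all $s<2+1/q$, for every hardening modulus (Theorem 5.2). This is optimal.

The idea is to compare two descriptions of the $H^s$-seminorm, one by first order Taylor remainders and one by second differences. As $s\downarrow1$, the first exceeds the second by a factor of order $(s-1)^{-1/2}$, an effect of the kind found by Maz'ya and Shaposhnikova [13]. The Taylor remainder of $u$ solves the linearized system up to an error, and convexity bounds this error by second differences. For $s$ close to 1 the error can therefore be absorbed, however large the jump of the coefficients is.

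The argument also shows that delta-convex maps preserve $H^s_{\rm loc}$ for $1<s<3/2$. For functions of one variable this goes back to Bourdaud and Meyer [5], Oswald [16], and Bourdaud and Kateb [4]. Such a bound alone does not suffice here, because its constant is not small.

Section 2 contains the model and the verification of our hypothesis for the usual yield criteria. The remainder estimate is proved in Section 3 and the main theorem in Section 4. Section 5 treats torsion and antiplane shear, Section 6 gives examples limiting possible improvements, and Section 7 draws consequences for wavelet methods. We write $A\lesssim B$ if $A\le cB$ with a constant $c$, and $\|\cdot\|$ is the $L_2$-norm.

## 2. Variational Inequalities

### 2.1. The model

Let $\Omega\subset\mathbb R^d$ be open. By $\mathcal Eu$ we denote either the symmetric gradient of $u:\Omega\to\mathbb R^d$ or the full gradient of $u:\Omega\to\mathbb R^n$. It takes values in a Euclidean space $\mathbb S$. Let $K\subset\mathbb R^k$ be closed, convex and non-empty, and let $B:\mathbb R^k\to\mathbb S$ be linear. The elasticity tensor $C$ on $\mathbb S$ and the hardening tensor $H$ on $\mathbb R^k$ are constant, symmetric and positive definite.

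Given a load $f$ and the internal variable $p_0$ from the previous step, we seek $u$ and $p$ with

$$\sigma=C(\mathcal Eu-Bp),\qquad \chi=B^T\sigma-Hp,\qquad -\operatorname{div}\sigma=f,\tag{2.1}$$

$$\chi\in K,\qquad (p-p_0)\cdot(\tau-\chi)\le0\quad\forall\tau\in K,\quad\text{a.e. in }\Omega.\tag{2.2}$$

Set $G=B^TCB+H$ and $g=Gp_0$. The *return map* $P$ is the projection onto $K$ in the inner product given by $G^{-1}$. Then (2.2) is equivalent to

$$\chi=P(B^TC\mathcal Eu-g),\qquad p=G^{-1}(B^TC\mathcal Eu-\chi).\tag{2.3}$$

Hence $\sigma=a(\mathcal Eu,g)$ with the Lipschitz map

$$a(e,g)=Ce-CBG^{-1}\big(B^TCe-P(B^TCe-g)\big).\tag{2.4}$$

If bars denote differences of two states with the same $g$, then

$$\bar\sigma\cdot\bar e=C(\bar e-B\bar p)\cdot(\bar e-B\bar p)+H\bar p\cdot\bar p+\bar\chi\cdot\bar p,$$

and $\bar\chi\cdot\bar p\ge0$ by (2.2). Thus, for some $\nu>0$,

$$(a(e,g)-a(e',g))\cdot(e-e')\ge\nu|e-e'|^2.\tag{2.5}$$

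The EVI therefore takes the form

$$\int_\Omega a(\mathcal Eu,g)\cdot\mathcal Ev=\int_\Omega f\cdot v.\tag{2.6}$$

A *local solution* is a function $u\in H^1_{\rm loc}(\Omega)$ that satisfies (2.6) for all $v\in C_c^\infty(\Omega)$. For global statements we use the following setting.

**Assumption (B).** $\Omega$ is a bounded domain with $C^\infty$ boundary, and $\Gamma_D$ is a non-empty union of components of $\partial\Omega$. With $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$, the function $u\in V$ satisfies (2.6) for all $v\in V$.

For $f\in L_2$ and $g\in H^1$, the classical difference quotient method gives $u\in H^2_{\rm loc}(\Omega)$, and $u\in H^2(\Omega)$ under (B), cf. [9, 15]. This uses only (2.5) and the Lipschitz continuity of $a$.

### 2.2. Delta-convex return maps

We use a global Lipschitz version of a notion due to Hartman [11] and to Veselý and Zajíček [18].

**Definition 2.1.** A convex Lipschitz function $\Phi$ is a *control* for a Lipschitz map $F$ between Euclidean spaces if $\Phi+\ell\cdot F$ is convex for all $|\ell|\le1$. We write $F\in DC$ if $F$ has a control.

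Equivalently, every component of $F$ is a difference of two convex Lipschitz functions.

**Lemma 2.2.** *The class $DC$ is closed under linear combinations and compositions. It contains:*

1. *all continuous piecewise affine maps with finitely many pieces;*
2. *all positively 1-homogeneous maps that are $C^2$ away from the origin;*
3. *the quotient $F_1F_2/F_3$, set to zero where $F_3=0$, whenever $F_1,F_2,F_3\in DC$ are scalar and $|F_1|+|F_2|\lesssim F_3$.*

*Proof.* Let $\Phi$ control $F$, and let $\varphi$ be convex with Lipschitz constant $L$. Then $\varphi\circ F+L\Phi$ is a supremum of convex functions $c+\ell\cdot F+L\Phi$ with $|\ell|\le L$, and so it is convex. Taking differences gives closure under composition.

In (1), let the affine functions $\ell_i$ define the walls between the pieces. A large multiple of $\sum_i|\ell_i|$ is a control. In (2), the Hessian of each component at $y$ annihilates $y$ and has size $O(1/|y|)$, so a large multiple of $|y|$ is a control. For (3), on the cone $\{|y_1|+|y_2|\le cy_3\}$ the function $y_1y_2/y_3$ agrees with a function of type (2). □

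We call the material *isotropic* if $d\in\{2,3\}$, $\mathbb S$ is the space of symmetric matrices, $p=(\pi,q)\in\mathbb S\times\mathbb R^l$ with $l\ge0$, $Bp=\pi$, and $C,H$ commute with the action $\pi\mapsto Q\pi Q^T$ of $O(d)$. Generalized stresses are then written $(\tau,r)$.

**Proposition 2.3.** *We have $P\in DC$, and hence $a\in DC$, in each of the following cases.*

1. *$K$ is a polyhedron.*
2. *The material is isotropic and $K=\{|\operatorname{dev}\tau|\le\ell(\operatorname{tr}\tau,r)\}$ with $\ell$ affine (von Mises, Drucker–Prager).*
3. *The material is isotropic, $K$ is $O(d)$-invariant, and its elements with diagonal $\tau$ form a polyhedron (Tresca, Mohr–Coulomb).*

*Proof.* In case (1), $P$ is piecewise affine.

In case (2), the deviatoric part of $P(\tau,r)$ is $\rho\operatorname{dev}\tau/|\operatorname{dev}\tau|$ with $0\le\rho\le|\operatorname{dev}\tau|$. The number $\rho$ and the remaining components of $P$ arise by projecting $(|\operatorname{dev}\tau|,\operatorname{tr}\tau,r)$ onto a polyhedron. Thus Lemma 2.2 applies.

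In case (3), let $d=3$ and let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $\tau$, with eigenprojections $E_i$. The eigenvalues belong to $DC$, since $\lambda_1$ and $-\lambda_3$ are convex. By equivariance, the matrix part of $P$ is

$$\mu_2I+(\mu_1-\mu_2)E_1+(\mu_3-\mu_2)E_3,$$

where $\mu$ is a piecewise affine function of $(\lambda,r)$. It is Lipschitz and commutes with permutations of the eigenvalues, so $|\mu_i-\mu_j|\lesssim|\lambda_i-\lambda_j|$. By Lemma 2.2(3), the maps

$$(\lambda_1-\lambda_2)E_1=\frac{(\tau-\lambda_2I)(\tau-\lambda_3I)}{\lambda_1-\lambda_3},\qquad(\lambda_2-\lambda_3)E_3=\frac{(\tau-\lambda_1I)(\tau-\lambda_2I)}{\lambda_1-\lambda_3}$$

belong to $DC$. A second application gives the same for $(\mu_1-\mu_2)E_1$ and $(\mu_3-\mu_2)E_3$. For $d=2$ we use $(\lambda_1-\lambda_2)E_1=\tau-\lambda_2I$. □

## 3. Taylor Remainders

### 3.1. Two seminorms

Fix $1<s<3/2$ and a coordinate direction $\mathbf e_j$. We set

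$$\Delta_tw=w(\cdot+t\mathbf e_j)-w,\qquad\Box_tw=\Delta_tw+\Delta_{-t}w,\qquad T_tw=\Delta_tw-t\partial_jw.$$

For $\varepsilon>0$ and a family of functions $(w_t)_{t>0}$, let

$$[w_t]^2=\int_\varepsilon^\infty\|w_t\|^2\,\frac{dt}{t^{1+2s}},\qquad N_j(w)=[T_tw].$$

Because of the truncation, $N_j(w)$ is finite for every $w\in H^1$. This will justify all absorptions below.

In Sections 3 and 4, $O(1)$ denotes a quantity that stays bounded as $\varepsilon\to0$. It may depend on everything else. By Plancherel's theorem, $w\in H^1(\mathbb R^d)$ belongs to $H^s$ if and only if $N_j(w)=O(1)$ for all $j$.

If $b$ is bounded together with its first two derivatives and $w\in H^1$, then

$$[T_t(bw)-bT_tw]+[\Box_t(bw)-b\Box_tw]=O(1).\tag{3.1}$$

Indeed, $T_t(bw)-bT_tw=wT_tb+\Delta_tb\,\Delta_tw$ has norm at most $c\min(t^2,|t|)$, and $\Box_t=T_t+T_{-t}$.

**Lemma 3.1.** *For $w\in H^1(\mathbb R^d)$ we have $[\Box_tw]\le12\sqrt{s-1}\,N_j(w)$.*

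*Proof.* Use Plancherel's theorem and substitute $r=t|\xi_j|$. It suffices to show for all $r_0\ge0$ that

$$\int_{r_0}^\infty\min(r^4,16)\frac{dr}{r^{1+2s}}\le128(s-1)\int_{r_0}^\infty|e^{ir}-1-ir|^2\frac{dr}{r^{1+2s}}.$$

For $r\ge4$ we have $|e^{ir}-1-ir|\ge r/2$. Hence the right-hand side is at least $16\max(r_0,4)^{2-2s}$. The left-hand side is at most $\min(4,8r_0^{-2s})$, and the claim follows. □

The next lemma shows that, below the exponent $3/2$, a one-sided bound on second differences is enough.

**Lemma 3.2.** *Let $m_s$ be the least integer with $m_s^{3/2-s}\ge4$. Suppose that $w\in L_2(\mathbb R^d)$ and $\Box_tw=d_t+n_t$, where $d_t\ge0$ and $[n_t]<\infty$. Then*

$$[d_t]\le(1+4\sqrt{m_s})\,[n_t].$$

*Proof.* Write $m=m_s$. We have

$$\Box_{mt}w=\sum_{|i|<m}(m-|i|)\,(\Box_tw)(\cdot+it\mathbf e_j).$$

The weights sum to $m^2$, and their squares sum to at least $m^3/4$. Translates of $d_t$ have non-negative inner products with each other. Therefore

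$$\tfrac12m^{3/2}\|d_t\|\le\Big\|\sum_{|i|<m}(m-|i|)\,d_t(\cdot+it\mathbf e_j)\Big\|\le\|d_{mt}\|+\|n_{mt}\|+m^2\|n_t\|.$$

Since $[w_{mt}]\le m^s[w_t]$ for every family, we obtain

$$[d_t]\le\tfrac12\big([d_t]+[n_t]\big)+2\sqrt m\,[n_t].$$

Finally, $[d_t]\le[\Box_tw]+[n_t]<\infty$, so the first term can be absorbed. □

### 3.2. The linearization error

Put $c_s=12\sqrt{s-1}\,(1+4\sqrt{m_s})$. This is finite and increasing on $(1,3/2)$, and $c_s\to0$ as $s\downarrow1$.

**Proposition 3.3.** *Let $F$ have a control with Lipschitz constant $\Lambda$, and let $y\in H^1(\mathbb R^d)$ be vector-valued. There is a matrix field $A\in L_\infty$ such that*

$$R_t:=T_tF(y)-A\,T_ty$$

*satisfies, for every $j$ and every $0\le\eta\in C_c^\infty(\mathbb R^d)$,*

$$[\eta R_t]\le c_s\Lambda\,N_j(\eta y)+O(1).\tag{3.2}$$

*The field $A$ is a weak-star limit of $DF_\rho(y)$, where $F_\rho$ are mollifications of $F$.*

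*Proof.* Let $\Phi$ be the control, normalized by $\Phi(0)=0$. Then $\Phi_\rho$ controls $F_\rho$. Along a sequence $\rho\to0$ we have weak-star limits $DF_\rho(y)\to A$ and $D\Phi_\rho(y)\to\zeta$, with $|\zeta|\le\Lambda$. The chain rule passes to the limit and gives $\nabla F(y)=A\nabla y$. Hence $R_t=\Delta_tF(y)-A\Delta_ty$.

For $|\ell|\le1$, the convex function $\Phi_\rho-\ell\cdot F_\rho$ lies above its tangent planes. This inequality also passes to the weak limit. For each $t\in\mathbb R$ it yields

$$|R_t|\le b_t:=\Delta_t\Phi(y)-\zeta\cdot\Delta_ty\qquad\text{a.e.}$$

In particular $b_{-t}\ge0$, and therefore

$$|R_t|\le b_t+b_{-t}=\Box_t\Phi(y)-\zeta\cdot\Box_ty.$$

Apply Lemma 3.2 with $w=\eta\Phi(y)$ and $d_t=\eta(b_t+b_{-t})$. By (3.1), the remaining term satisfies $[n_t]\le\Lambda[\Box_t(\eta y)]+O(1)$. Lemma 3.1 now gives (3.2). □

Together with (3.1), the proposition shows that

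$$F\in DC,\quad y\in H^s_{\rm loc}\quad\Longrightarrow\quad F(y)\in H^s_{\rm loc}\qquad(1<s<3/2).\tag{3.3}$$

By extension, the same holds for $H^s(\Omega)$ on a smooth bounded domain.

## 4. Regularity Beyond $H^2$

We can now prove the main result. It does not require $a$ to have the form (2.4).

**Theorem 4.1.** *Let $a:\mathbb S\times\mathbb R^k\to\mathbb S$ have Lipschitz constant $L$, satisfy (2.5), and have a control with Lipschitz constant $\Lambda$. Then there is $\delta\in(0,1/2)$ such that the following hold for $1<s\le1+\delta$.*

1. *If $u$ is a local solution of (2.6) with $f\in H^{s-1}_{\rm loc}$ and $g\in H^s_{\rm loc}$, then $u\in H^{1+s}_{\rm loc}(\Omega)$.*
2. *Under (B), if $f\in H^{s-1}(\Omega)$ and $g\in H^s(\Omega)$, then $u\in H^{1+s}(\Omega)$.*

*The number $\delta$ depends only on the dimensions and on $\nu,L,\Lambda$, and in (2) also on $\Omega$. If the other parameters are fixed, it can be chosen so that $\delta\to1/2$ as $\Lambda\to0$.*

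*Proof.* We prove both parts together. The boundary case will use part (1). Constants hidden in $\lesssim$ depend only on the dimensions, on $\nu$ and $L$, and on the boundary charts. They do not depend on $s$, $\varepsilon$, $\Lambda$ or the cutoff.

*Step 1: Localization.* Near an interior point let $D=\mathbb R^d$. Near a boundary point, write $\partial\Omega$ as a graph, flatten it by a shear, and let $D=\{x_d>0\}$. In the new coordinates, $\mathcal Eu=M\nabla u$, where the smooth matrix $M$ depends only on $x'=(x_1,\dots,x_{d-1})$.

After changing the functions outside a cube $Q$ centered at the point, we may assume $u\in H^2(D)$, $f\in H^{s-1}(D)$ and $g\in H^s(D)$. With $y=(M\nabla u,g)$ and $\sigma=a(y)$, we have

$$\int_DM^T\sigma\cdot\nabla v=\int_Df\cdot v\tag{4.1}$$

for all $v\in H^1(D)$ supported in $Q$ that satisfy the Dirichlet condition, if there is one. For these functions, Korn's inequality gives $\|\nabla v\|\lesssim\|M\nabla v\|+\|v\|$.

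Choose a smooth cutoff $\eta=\eta_1(x')\eta_2(x_d)\ge0$, supported in $Q/4$, with both factors equal to one near the origin. Set

$$X_j=N_j(\eta\nabla u)+N_j(\eta\sigma).$$

Here the norms are taken over $D$, which is possible because $T_t$ uses only forward translations. We shall show that $X_j=O(1)$ for all $j$.

*Step 2: Extension.* In the boundary case, extend functions by

$$Ew(x',x_d)=3w(x',-x_d)-2w(x',-2x_d),\qquad x_d<0.$$

We claim that

$$N_j(Ew)\lesssim N_j(w),\qquad w\in H^1(D).\tag{4.2}$$

For $j<d$ this holds because $E$ commutes with $T_t$.

Let $j=d$. We have $\partial_dEw=E'\partial_dw$, where $E'$ is the extension with coefficients $-3,4$ in place of $3,-2$. It satisfies $\|E'\varphi\|\lesssim\|\varphi\|$ and $\|\partial_dE'\varphi\|\lesssim\|\partial_d\varphi\|$. Insert the splitting $\partial_dw=\Delta_tw/t-T_tw/t$ into

$$T_tEw=\int_0^t\Delta_\tau E'\partial_dw\,d\tau.$$

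This gives $\|T_tEw\|\lesssim\|T_tw\|+t\|\Delta_t\partial_dw\|$. The identity

$$t\Delta_t\partial_dw=T_{2t}w-T_tw-(T_tw)(\cdot+t\mathbf e_d)$$

then proves (4.2).

*Step 3: Linearization.* Apply Proposition 3.3 to $F=a$ and to $y$, or to $Ey$ in the boundary case. In the latter case, $\eta Ey-E(\eta y)$ involves only values of $y$ in a compact subset of the open set $Q\cap D$. It therefore belongs to $H^s$ by part (1). Using (3.1) and (4.2), we obtain in both cases

$$T_t\sigma=A\,T_ty+R_t\ \text{ in }D,\qquad[\eta R_t]\lesssim c_s\Lambda X_j+O(1).\tag{4.3}$$

We have $|A|\le L$. The block $A_1$ acting on the first argument satisfies $A_1z\cdot z\ge\nu|z|^2$, since both properties are preserved by mollification and weak limits.

*Step 4: Tangential directions.* Let $j<d$ in the boundary case, and let $j$ be arbitrary in the interior case. Values $t\ge t_0>0$ contribute $O(1)$ to all seminorms, so we consider only small $t$. Translating and differentiating (4.1) gives

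$$\int_DT_t(M^T\sigma)\cdot\nabla v=-\int_Df_t\cdot\partial_jv,\qquad f_t=\int_0^t\Delta_\tau f\,d\tau,$$

for admissible $v$ supported in $\operatorname{supp}\eta$. Since $f\in H^{s-1}$, Plancherel's theorem shows that $[f_t]=O(1)$.

Put $U=T_tu\in H^1(D)$. It satisfies the Dirichlet condition where $u$ does, and $\|U\|\le t^2\|u\|_{H^2}$. By (3.1), (4.3) and $g\in H^s$, we have on $\operatorname{supp}\eta$

$$T_t(M^T\sigma)=M^T(A_1M\nabla U+R_t)+o_t,\qquad[o_t]=O(1).$$

Test with $v=\eta^2U$. Ellipticity of $A_1$ and the inequalities of Korn and Young yield

$$\|\eta\nabla U\|\lesssim\|\eta R_t\|+c_\eta\big(\|o_t\|+\|f_t\|+\|U\|\big).$$

Hence $N_j(\eta\nabla u)\lesssim[\eta R_t]+O(1)$. By the first relation in (4.3), the same bound holds for $N_j(\eta\sigma)$. Consequently

$$X_j\lesssim c_s\Lambda X_j+O(1).$$

If $c_s\Lambda$ is sufficiently small, then $X_j=O(1)$. This proves (1) under that condition.

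*Step 5: The normal direction.* Let $j=d$ and write $M\nabla u=M'\nabla'u+M_d\partial_du$. We have $|M_dz|\gtrsim|z|$, since $M_dz$ is the tensor product of $z$ with a normal vector, or its symmetric part. Thus $M_d^TA_1M_d$ is uniformly invertible.

Set $Z=(M_d^T\sigma,\nabla'u)$. As $M$ does not depend on $x_d$, multiplying (4.3) by $M_d^T$ gives the pointwise bound

$$|T_t\nabla u|+|T_t\sigma|\lesssim|T_tZ|+|T_tg|+|R_t|.$$

Therefore

$$X_d\lesssim N_d(\eta Z)+c_s\Lambda X_d+O(1).\tag{4.4}$$

By (4.1) and the identity $\partial_d\nabla'u=\nabla'\partial_du$,

$$\partial_d(\eta Z)=\sum_{i<d}\partial_iW_i+\varphi.$$

Here $\varphi\in H^{s-1}(D)$, and each $W_i$ is a smooth matrix times $\eta(\sigma,\nabla u)$. Extend $W_i$ by $E$ and extend $\varphi$ to $H^{s-1}(\mathbb R^d)$.

We obtain $T_t(\eta Z)$ by applying $\int_0^t\Delta_\tau\,d\tau$ to this identity. The symbol of that operator has size $t\min(1,t|\xi_d|)$. Let $\omega(r)=|r|\min(1,|r|)$, which is comparable to $|e^{ir}-1-ir|$. For $0<\theta\le1$, distinguishing whether $|\xi_i|\le\theta|\xi_d|$ or not gives

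$$t|\xi_i|\min(1,t|\xi_d|)\le\theta\,\omega(t\xi_d)+\theta^{-1}\omega(t\xi_i).$$

Plancherel's theorem, (4.2) and (3.1) now imply

$$N_d(\eta Z)\lesssim\theta X_d+\theta^{-1}\sum_{i<d}X_i+O(1).$$

The sum is $O(1)$ by Step 4. Insert this bound into (4.4) and fix a small $\theta$. If $c_s\Lambda$ is sufficiently small, we obtain $X_d=O(1)$. By (4.2), $E(\eta\nabla u)\in H^s(\mathbb R^d)$, and a finite covering proves (2).

The only restriction on $s$ was $c_s\Lambda\le c_0$, with $c_0>0$ independent of $s$ and $\Lambda$. The assertions about $\delta$ follow from the properties of $c_s$. □

**Corollary 4.2.** *Suppose that $P\in DC$, as in all cases of Proposition 2.3. There is $\delta\in(0,1/2)$ such that $f\in H^\delta$ and $p_0\in H^{1+\delta}$ imply*

$$u\in H^{2+\delta},\qquad\sigma,\ p,\ \chi\in H^{1+\delta}$$

*for the solution of (2.1), (2.2). This holds locally in $\Omega$, and globally under (B).*

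*For isotropic $C$ and the von Mises model $B=I$, $H=hI$, $K=\{|\operatorname{dev}\tau|\le\sigma_y\}$, any given $\delta\in(0,1/2)$ is admissible once $h$ is sufficiently large.*

*Proof.* The first statement follows from Theorem 4.1, (2.3) and (3.3). In the von Mises model, $P$ does not depend on $h$. By (2.4), we may take $\Lambda=O(1/h)$, with $\nu$ and $L$ uniform for $h\ge1$. □

**Remark 4.3.** The new internal variable $p$ has the regularity required of $p_0$. Hence the same $\delta$ works for any finite number of implicit time steps. We do not claim bounds that are uniform in the number of steps.

## 5. Torsion and Antiplane Shear

Now let $d=2$, let $u$ be scalar, and let $P$ be the projection onto the unit disc. For $\kappa>0$ we consider

$$-\operatorname{div}a_\kappa(\nabla u)=f,\qquad a_\kappa(e)=\kappa e+(1-\kappa)P(e).\tag{5.1}$$

For $\kappa=h/(1+h)$ this is (2.1), (2.2) with $C=B=I$, $H=hI$ and $p_0=0$, that is, von Mises antiplane shear. The inverse law is $a_{1/\kappa}$. With constant $f$, it governs Prandtl's stress function in torsion.

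We need a Liouville theorem for the blow-up equation. This equation belongs to the planar two-phase problems for which Caffarelli, De Silva and Savin [6] proved Lipschitz estimates and classified global solutions. For completeness we give a direct hodograph proof of the statement we use. We write $v=v_+-v_-$.

**Lemma 5.1.** *Let $S_0=\operatorname{diag}(\kappa,1)$ with $\kappa>0$. Let $v\in H^1_{\rm loc}(\mathbb R^2)$ satisfy*

$$\operatorname{div}(S_0\nabla v_+-\nabla v_-)=0.$$

*If $\|\nabla v\|_{L_2(B_R)}=O(R^\alpha)$ as $R\to\infty$ for some $0<\alpha<1$, then $v$ is constant.*

*Proof.* Put $c=\sqrt\kappa$ where $v>0$ and $c=1$ elsewhere, and let $\phi=cv$. The equation provides a function $\psi$ with

$$\partial_1\psi=-c^{-1}\partial_2\phi,\qquad\partial_2\psi=c\,\partial_1\phi.$$

The map $\Psi=\phi+i\psi$ is quasiregular. By the energy bound and local elliptic estimates, $|\Psi(x)|\lesssim1+|x|^\alpha$.

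Suppose that $\Psi$ is not constant. By the Stoilow factorization [2], it is an entire function composed with a quasiconformal homeomorphism of the plane. Such homeomorphisms and their inverses grow at most polynomially, so the entire function is a polynomial, say of degree $n\ge1$.

Near infinity, $\Psi$ therefore has an inverse $x(R,\vartheta)$ on the $n$-fold cover, with $\vartheta\in\mathbb R/2\pi n\mathbb Z$. This inverse grows at most polynomially, and $x(R,\cdot)$ winds once around the origin for large $R$. Inverting the Jacobian matrix gives

$$R\partial_Rx_1=c\,\partial_\vartheta x_2,\qquad\partial_\vartheta x_1=-cR\partial_Rx_2.$$

Here $c=c(\vartheta)$ is constant on successive intervals of length $\pi$.

Expand $x_2$ in the periodic eigenfunctions of $-(cY')'=\lambda^2cY$. Only finitely many growing modes $R^\lambda Y(\vartheta)$ occur. Suppose that the largest exponent is $\lambda>1$. Subtracting this mode and its conjugate leaves a solution of smaller growth. By local elliptic estimates,

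$$R^{-\lambda}x(R,\cdot)\to(cY'/\lambda,\,Y)\qquad\text{uniformly}.$$

The limiting curve does not vanish, so it has winding number one. Its argument $\gamma$ satisfies

$$\gamma'=\lambda\,(c^{-1}\cos^2\gamma+c\sin^2\gamma).$$

On an interval of length $\pi$ with constant $c$, the argument increases by exactly $\pi$ if $\lambda=1$, and by more if $\lambda>1$. The winding number thus exceeds $n$, a contradiction.

Hence $|x|\lesssim|\Psi(x)|\lesssim|x|^\alpha$ for large $|x|$, which is impossible. □

**Theorem 5.2.** *Let $\kappa>0$, let $f$ be locally Lipschitz in $\Omega\subset\mathbb R^2$, and let $u$ be a local solution of (5.1). Then*

$$u\in W^{s,q}_{\rm loc}(\Omega)\qquad\text{for all }1\le q<\infty,\quad s<2+1/q.$$

*In particular, $u\in H^s_{\rm loc}(\Omega)$ for every $s<5/2$.*

*Proof.* We have $u\in H^2_{\rm loc}$, and $\nabla u$ is continuous by De Giorgi's theorem applied to difference quotients. Where $|\nabla u|\ne1$ the law is smooth, and linear theory gives $u\in W^{3,q}_{\rm loc}$. It remains to work in a small disc around a point with $|\nabla u|=1$.

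*Step 1: An equation for the modulus.* Write $\nabla u=e^v\mathbf n$, where $\mathbf n=(\cos\theta,\sin\theta)$ and $v,\theta\in H^1\cap C^0$. Then $a_\kappa(\nabla u)=e^{b(v)}\mathbf n$, where

$$b(v)=v\quad(v\le0),\qquad b(v)=\log(1+\kappa(e^v-1))\quad(v\ge0).$$

The identity $\operatorname{curl}\nabla u=0$ and equation (5.1) become

$$\mathbf n\cdot\nabla\theta=\mathbf n^\perp\cdot\nabla v,\qquad\mathbf n^\perp\cdot\nabla\theta=-\mathbf n\cdot\nabla b(v)-fe^{-b(v)}.$$

Set $S=\mathbf n^\perp\otimes\mathbf n^\perp+b'(v_+)\,\mathbf n\otimes\mathbf n$, using the right derivative of $b$, and set $F=fe^{-b(v)}\mathbf n$. Both belong to $H^1\cap C^0$, and $S$ is positive definite. We obtain

$$\nabla^\perp\theta=S\nabla v_+-\nabla v_-+F,\qquad\operatorname{div}(S\nabla v_+-\nabla v_-+F)=0.\tag{5.2}$$

*Step 2: $v,\theta\in C^\alpha$ for every $\alpha<1$.* Let $x$ range over a smaller closed disc, fix a small $r_0$, and put

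$$I(x,r)=\|\nabla v\|_{L_2(B_r(x))},\qquad m(r)=\sup_{x,\ r\le\rho\le r_0}\rho^{-\alpha}I(x,\rho).$$

Suppose that $m$ is unbounded. Then there are $x_i$ and $r_i\to0$ with $r_i^{-\alpha}I(x_i,r_i)\ge m(r_i)/2$. The functions $v_i=v(x_i+r_i\,\cdot)/I(x_i,r_i)$ satisfy

$$\|\nabla v_i\|_{L_2(B_1)}=1,\qquad\|\nabla v_i\|_{L_2(B_R)}\le2R^\alpha\quad(1\le R\le r_0/r_i).$$

They solve the rescaled second equation in (5.2). Along a subsequence, the rescaled $S$ tends locally uniformly to a constant matrix with one eigenvalue equal to 1, and the rescaled $F$ tends to zero.

Let $\bar v_i$ be the mean of $v_i$ over $B_1$. By De Giorgi's estimate, a subsequence of $v_i-\bar v_i$ converges locally uniformly and weakly in $H^1_{\rm loc}$. By Caccioppoli's inequality, the limit is not constant.

If $|\bar v_i|\to\infty$, the limit solves a linear equation with constant coefficients and has sublinear growth, which is impossible. Otherwise, a subsequence of $v_i$ converges to a function that, after a rotation, contradicts Lemma 5.1.

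Thus $m$ is bounded. By (5.2), $\nabla\theta$ satisfies the same energy decay, and Morrey's lemma proves the claim. In particular, $S$, $F$ and $\nabla u$ are in $C^\alpha$ for every $\alpha<1$.

*Step 3: An estimate in $L_1$.* Test (5.2) with $\varphi\min(v_+/\epsilon,1)$, where $\varphi\ge0$. Dropping a non-negative term and letting $\epsilon\to0$ gives Kato's inequality

$$\operatorname{div}(S\nabla v_+)\ge-|\operatorname{div}F|.$$

Hence $\operatorname{div}(S\nabla v_+)$ is a locally finite measure. By (5.2), so is $\operatorname{div}\nabla v_-$.

Let $w=\eta v_+$ with a cutoff $\eta$. Then $\mu=\operatorname{div}(S\nabla w)$ is a finite measure with compact support, and

$$\operatorname{div}(S\nabla\Delta_tw)=\Delta_t\mu-\operatorname{div}\big((\Delta_tS)\nabla w(\cdot+t\mathbf e_j)\big).$$

Let $1<q<2$. The embedding $W^{1,q'}\subset C^{2/q-1}$ gives $\|\Delta_t\mu\|_{W^{-1,q}}\lesssim t^{2/q-1}$. The second term obeys the same bound by Step 2. The $W^{1,q}_0$-estimate for equations with Hölder coefficients on a disc yields $\|\Delta_t\nabla w\|_{L_q}\lesssim t^{2/q-1}$. The same argument applies to $v_-$.

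Taking $q$ close to 1, we find that locally $\|\Delta_t\nabla v_\pm\|_{L_1}\lesssim t^\alpha$ for every $\alpha<1$. By (5.2) and Step 2, this bound carries over to $\nabla\theta$ and then to $D^2u$. Thus, locally,

$$\|\Box_t\nabla u\|_{L_1}\lesssim t^{1+\alpha},\qquad\|\Box_t\nabla u\|_{L_\infty}\lesssim t^\alpha.$$

Hölder's inequality gives $\|\Box_t\nabla u\|_{L_q}\lesssim t^{\alpha+1/q}$ for all $1\le q<\infty$. Since $\alpha<1$ is arbitrary, the theorem follows. □

## 6. Examples

In all three examples $p_0=0$ and $f$ is constant.

### 6.1. The exponent 5/2 is not attained

In (5.1), let $\kappa\ne1$ and $f=-1$. A solution is $u=U(x_1)$ with $a_\kappa(U',0)=(x_1,0)$. Its second derivative jumps at $|x_1|=1$, so $u\notin W^{2+1/q,q}_{\rm loc}$. After scaling, the simple shear $U(x_1)\mathbf e_2$ also solves the von Mises system of Corollary 4.2. Hence $\delta=1/2$ is impossible there for every $h$.

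### 6.2. Convexity of the yield set is not enough

**Proposition 6.1.** *There is a compact convex set $K\subset\mathbb R^2$ with $C^2$ boundary such that the scalar problem with $d=2$, $C=B=H=I$ and $f=-1$ has a local solution $u\in C^2$ that is not in $H^{2+\delta}_{\rm loc}$ for any $\delta>0$.*

*Proof.* Choose $z\in C^1(\mathbb R)$ with $z(0)=0$ and $1/4\le z'\le1/2$, such that $z'$ belongs to no $H^\delta$ near the origin. An affine function of $\sum_i i^{-2}\cos(2^ix)$ will do for $z'$. Let $X$ be the inverse of $z$, and define $\psi$ near zero by

$$1+\psi(r)=\Big(1+4\int_0^r(X(\rho)-\rho)\,d\rho\Big)^{1/2}.$$

Then $\psi\in C^2$, $\psi(0)=\psi'(0)=0$ and $\psi''(0)\ge2$. We can therefore choose $K$ to agree with $\{\tau_2\le-\psi(\tau_1)\}$ near the origin.

Since $(1+\psi)\psi'=2(X(r)-r)$, the projection of $(2X(r)-r,1)$ onto $K$ is $(r,-\psi(r))$. Here $a(e)=(e+P(e))/2$, so the first component of $a(2X(r)-r,1)$ is $X(r)$. Thus the function with $\nabla u=(2x_1-z(x_1),1)$ solves the problem near the origin. □

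The third differences of this solution are $O(t^2)$ in $L_\infty$. By Hölder's inequality, it therefore belongs locally to no Besov space $B^{2+\delta}_\infty(L_\tau)$ with $\delta,\tau>0$. The corresponding elastic equation has only smooth local solutions. So an inequality of the type (2.1), (2.2) need not inherit the Besov regularity of the equation.

### 6.3. The gain depends on the hardening

Singular homogeneous solutions for general monotone planar laws appear in [1]. The next example produces them from one fixed polyhedral yield set. It combines kinematic and isotropic hardening and has zero initial yield stress.

**Proposition 6.2.** *Consider the scalar problem with $d=2$, $f=0$, $C=I$, $p=(\pi,q)\in\mathbb R^2\times\mathbb R$ and*

$$Bp=\pi,\qquad Hp=(h^2\pi,hq),\qquad K=\{(\tau,r):|\tau|_\infty+r\le0\}.$$

*For every $\delta>0$ and all sufficiently small $h>0$, there is a local solution $u\notin H^{2+\delta}_{\rm loc}(\mathbb R^2)$.*

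*Proof.* The law $a$ is positively homogeneous, is a gradient, and commutes with the symmetries of the square. With $\tau=\sigma-h^2\pi$ and $q=1$, consider the three states

$$(\tau,\pi)=\big(h(1,0),(1,0)\big),\quad\big(h(1,1),(1,0)\big),\quad\big(h(1,1),(\tfrac12,\tfrac12)\big).$$

Denote their stresses by $\sigma_0,\sigma_1,\sigma_2$ and their strains $\sigma+\pi$ by $e_0,e_1,e_2$. Non-negative combinations of two consecutive states again satisfy (2.2). Hence $a(e)=S_ie$ on the sector between $e_{i-1}$ and $e_i$, with $S_i$ symmetric and positive definite. These two sectors fill an octant. Their angles $\theta_i$ in the metrics $S_i$ satisfy

$$\cos\theta_i=\frac{e_{i-1}\cdot\sigma_i}{\sqrt{(e_{i-1}\cdot\sigma_{i-1})(e_i\cdot\sigma_i)}}\longrightarrow1\qquad(h\to0).$$

Relabel the sectors so that $\det S_1\ge\det S_2$. Let $\lambda$ be the smallest positive root of

$$\tan(\lambda\theta_1)\tan(\lambda\theta_2)=\sqrt{\det S_1/\det S_2}.$$

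Both angles $\lambda\theta_i$ are acute, and their sum is at least a right angle. Thus $\lambda\to\infty$ as $h\to0$, and we may assume $\lambda>2$.

In sector $i$, use polar coordinates $(\rho,\vartheta)$ for $S_i^{1/2}e$, measuring $\vartheta$ from the edge of the octant. Define $\psi$ on the first and the second sector by

$$\psi=\rho^\lambda\frac{\sin\lambda\vartheta}{\sin\lambda\theta_1}\qquad\text{and}\qquad\psi=\rho^\lambda\frac{\cos\lambda\vartheta}{\cos\lambda\theta_2},$$

respectively. We have $\nabla\rho=a(e)/\rho$ and $\nabla\vartheta=\pm\sqrt{\det S_i}\,e^\perp/\rho^2$. By the choice of $\lambda$, the gradient of $\psi$ is therefore continuous across the common ray.

Odd and even reflections extend $\psi$ to a $C^{1,1}_{\rm loc}$ function on the plane with four nodal sectors. In each sector of linearity,

$$\operatorname{tr}\big((Da)^{-1}D^2\psi\big)=0,\qquad\det D^2\psi<0.$$

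Along a circle, the direction of $\nabla\psi$ thus turns strictly clockwise. It makes two clockwise turns relative to the radial direction, so its winding number is $-1$. Hence $\nabla\psi$ is a homeomorphism of the plane, locally bi-Lipschitz away from the origin.

Its inverse is a gradient $\nabla u$, homogeneous of degree $\alpha=1/(\lambda-1)\in(0,1)$, and so it belongs to $H^1_{\rm loc}$. Since $D^2u=(D^2\psi)^{-1}$ and the dimension is two, $\operatorname{tr}(Da\,D^2u)=0$ a.e. Therefore $\operatorname{div}a(\nabla u)=0$. By homogeneity $u\notin H^{2+\alpha}_{\rm loc}$, and $\alpha\to0$ as $h\to0$. □

## 7. Convergence Rates for Wavelet Methods

Assume (B). Let $V_J\subset V$ be trial spaces of order at least three, in the sense that

$$\inf_{v_J\in V_J}\|v-v_J\|_{H^1}\lesssim2^{-Js}\|v\|_{H^{1+s}},\qquad v\in V\cap H^{1+s}(\Omega),\quad0\le s\le2.$$

Let $u_J\in V_J$ be the Galerkin solution of (2.6), with exact integration. Define $p_J$ and $\sigma_J$ pointwise by (2.3) and (2.4).

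**Corollary 7.1.** *Under (B) and the hypotheses of Corollary 4.2,*

$$\|u-u_J\|_{H^1}+\|\sigma-\sigma_J\|+\|p-p_J\|\lesssim2^{-J(1+\delta)}.$$

*Proof.* Strong monotonicity, Lipschitz continuity and Korn's inequality give Céa's estimate. Now use $u\in H^{2+\delta}(\Omega)$ and the Lipschitz continuity of (2.3). □

So higher order spaces converge faster than first order, and the regularity needed for this follows from the data.

Theorem 5.2 also shows that adaptivity improves the interior rate for (5.1). We use the standard characterizations for sufficiently smooth, compactly supported wavelets in two dimensions [7]. Membership in $B^{1+2r}_\tau(L_\tau)$ with $1/\tau=r+1/2$ gives a best $N$-term error $O(N^{-r})$ in $H^1$. The same rate under uniform refinement requires membership in $B^{1+2r}_\infty(L_2)$.

Let $\eta\in C_c^\infty(\Omega)$. The case $q=1$ of Theorem 5.2 shows that $\eta u$ has every $N$-term rate $r<1$. Uniform refinement attains every rate $r<3/4$, and by Section 6.1 it cannot in general exceed $3/4$.

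## 8. Conclusions and Outlook

We have shown that $H^2$ is not the limit of regularity for incremental elastoplastic hardening with the usual yield criteria. The gain comes from delta-convexity of the return map and requires no information about the elastic–plastic interface. By Propositions 6.1 and 6.2, some hypothesis on the yield set is necessary, and no gain independent of the hardening holds throughout our class.

For the von Mises criterion we have determined the optimal interior exponent $5/2$ in torsion and antiplane shear. For the full system in two and three dimensions we approach it only as the hardening grows. Whether $u\in H^s_{\rm loc}$ for all $s<5/2$ and every hardening modulus remains open. Our results also do not cover the time-continuous problem, corners, or junctions between different boundary conditions.

## References

[1] K. Astala, A. Clop, D. Faraco, J. Jääskeläinen, and A. Koski, *Nonlinear Beltrami operators, Schauder estimates and bounds for the Jacobian*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 34 (2017).

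[2] K. Astala, T. Iwaniec, and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.

[3] P. Bammer, L. Banz, M. Schönauer, and A. Schröder, *hp-Finite elements for elastoplasticity*, arXiv:2605.10392, 2026.

[4] G. Bourdaud and M. E. D. Kateb, *Fonctions qui opèrent sur les espaces de Besov*, Proc. Amer. Math. Soc., 112 (1991).

[5] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991).

[6] L. Caffarelli, D. De Silva, and O. Savin, *Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D*, Arch. Ration. Mech. Anal., 228 (2018).

[7] A. Cohen, *Numerical Analysis of Wavelet Methods*, North-Holland, 2003.

[8] J. Frehse and D. Löbach, *Regularity results for three-dimensional isotropic and kinematic hardening including boundary differentiability*, Math. Models Methods Appl. Sci., 19 (2009).

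[9] M.Fuchs and G. Seregin, *Variational Methods for Problems from Plasticity Theory and for Generalized Newtonian Fluids*, Lecture Notes in Mathematics 1749, Springer, 2000.

[10] W. Han and B. D. Reddy, *Plasticity: Mathematical Theory and Numerical Analysis*, 2nd ed., Springer, 2013.

[11] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math., 9 (1959).

[12] D. Knees, *On global spatial regularity in elasto-plasticity with linear hardening*, Calc. Var. Partial Differential Equations, 36 (2009).

[13] V. Maz'ya and T. Shaposhnikova, *On the Bourgain, Brezis, and Mironescu theorem concerning limiting embeddings of fractional Sobolev spaces*, J. Funct. Anal., 195 (2002).

[14] G. Naldi, K. Urban, and P. Venini, *A convergent adaptive wavelet-Rothe method for elastoplastic hardening*, Arab. J. Sci. Eng., 29 (2004).

[15] P. Neff and D. Knees, *Regularity up to the boundary for nonlinear elliptic systems arising in time-incremental infinitesimal elasto-plasticity*, SIAM J. Math. Anal., 40 (2008).

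[16] P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin., 33 (1992).

[17] M. Rometsch and K. Urban, *Adaptive wavelet methods for elliptic variational inequalities I: Analysis*, preprint, Ulm University, 2010.

[18] L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math., 289 (1989).
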